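# The Optimal Noise Term for Making Gradients of Smooth Convex Functions Small Has a Squared Logarithm, and SGD Attains It

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many stochastic gradients are needed to reach $\mathbb E\|\nabla F(w)\|^2\le\epsilon^2$. Here $F$ is convex and $L$-smooth, a minimizer lies within distance $R$, and the gradient noise has variance at most $N$. Earlier work placed the noise term of this complexity between $N\epsilon^{-2}\log\kappa$ and $N\epsilon^{-2}\log^3\kappa$, where $\kappa=LR/\epsilon$. We prove that it is $\Theta(N\epsilon^{-2}\log^2\kappa)$, in unrestricted dimension and for $\kappa$ above an absolute constant.

The lower bound holds for all randomized algorithms and uses noise that depends on the query point. The upper bound is attained by the last iterate of plain Stochastic Gradient Descent (SGD), with diminishing step sizes chosen for the target accuracy. SGD is therefore optimal up to a constant factor when $\epsilon\le N/(LR)$. Both bounds extend to objectives with a concave error bound $\omega$, where the lower bound needs $\omega(x)\ge16x/L$.

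## 1. Introduction

Consider the problem
$$\min_{w\in\mathbb R^d}F(w),$$
where $F$ is accessible through a stochastic gradient $g(w;\xi)$ with $\mathbb E_\xi[g(w;\xi)]=\nabla F(w)$. Every call uses a fresh independent copy of $\xi$. The standard method is SGD (Robbins & Monro, 1951).

> **Algorithm 1 (SGD).** Start from $w_0$. For $t=0,\dots,T-1$, draw $\xi_t$ and set $w_{t+1}=w_t-\eta_t\,g(w_t;\xi_t)$. Return $w_T$.

Van Dijk et al. (2019) asked which diminishing step sizes are optimal for a given kind of convex objective. They graded objectives by a curvature $h\in[0,1]$, running from plain to strong convexity. For curvature $h$ they derived step sizes of order $t^{-1/(2-h)}$ and an average objective error of the same order. Their step sizes are optimized against a particular recurrence, and they depend on $h$.

We ask the same question for the norm of the gradient, and we compare SGD with all algorithms. This measure lies behind their whole family of rates. A bound of order $1/T$ on $\mathbb E\|\nabla F\|^2$ implies their exponents for every $h$ at once (Corollary 1). The gradient can also be estimated at the returned point, which is not true of the distance to a minimizer.

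SGD has been regarded as poorly suited to this measure. Its classical guarantee needs order $\epsilon^{-4}$ iterations (Ghadimi & Lan, 2013). Allen-Zhu (2018) came close to $\epsilon^{-2}$ by adding a growing sum of regularizers to the objective. Foster et al. (2019) accelerated that method and proved a lower bound. Their results confine the noise term of the complexity to the range
$$\frac N{\epsilon^2}\log\frac{LR}\epsilon\quad\text{to}\quad\frac N{\epsilon^2}\log^3\frac{LR}\epsilon .$$
We know of no later improvement of either end. We show that neither is tight, and that SGD needs no regularizer.

Let $\mathcal W^*$ be the set of minimizers, let $\|\cdot\|$ be the Euclidean norm, and write
$$a(w)=F(w)-\min F,\qquad b(w)=\min_{w_*\in\mathcal W^*}\|w-w_*\|^2 .$$

**Assumption 1 (smooth and convex).** $F$ is convex, $\nabla F$ is $L$-Lipschitz, $\mathcal W^*\neq\emptyset$, and $b(w_0)\le R^2$.

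**Assumption 2 (bounded variance).** $\mathbb E\|g(w;\xi)-\nabla F(w)\|^2\le N$ for all $w$.

One of our results needs only a weaker condition.

**Assumption 2′ (growing variance).** $\mathbb E\|g(w;\xi)-\nabla F(w)\|^2\le N+4L\,a(w)$ for all $w$.

Assumption 2′ covers the setting of van Dijk et al., where $g=\nabla f(\cdot\,;\xi)$ for convex $L$-smooth functions $f(\cdot\,;\xi)$. There, $\mathbb E\|\nabla f(w;\xi)-\nabla f(w_*;\xi)\|^2\le2L\,a(w)$, so one can take $N=2\,\mathbb E\|\nabla f(w_*;\xi)\|^2$.

Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line.

**Contributions and Outline.**

1- Section 2 gives a recurrence for the *squared* gradient norm. It shows that SGD with halving step sizes, chosen from $L$ and $T$ alone, has $\mathbb E\|\nabla F(w_T)\|^2=O(\log^2T/T)$ under Assumptions 1 and 2′ (Theorem 1).

2- Section 3 associates a condition number $\kappa$ with each concave error bound and each accuracy. It also converts gradient bounds into bounds on $a$ and $b$.

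3- Section 4 contains the main result. Under Assumptions 1 and 2, SGD achieves the noise term $N\epsilon^{-2}\log^2\kappa$ (Theorem 2). For large $\kappa$, high dimension and $\omega(x)\ge16x/L$, no algorithm does better (Theorem 3). For plain convex objectives, an accelerated variant also reduces the noise-free term to $\sqrt{LR/\epsilon}$ (Theorem 4).

4- Section 5 builds the hard problems. It combines a convex function organized along a binary tree with a memoryless oracle that concentrates its noise wherever an algorithm is about to make progress.

## 2. Smooth Convex Optimization

We begin without noise. The following lemma is a discrete form of a regularizing estimate for gradient flows (Ambrosio et al., 2008, Chapter 4). Its proof is in supplemental material A.

**Lemma 1.** *Let $F$ be convex and $L$-smooth. Let $x_{k+1}=x_k-\gamma\nabla F(x_k)$ with $0<\gamma\le1/L$, and put $\tau=n\gamma$ for some $n\ge1$. Then for every $y\in\mathbb R^d$,*
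$$\|\nabla F(x_n)\|^2\le\|\nabla F(y)\|^2+\frac{\|x_0-y\|^2}{\tau^2}.$$

The coefficient of $\|\nabla F(y)\|^2$ is exactly one. Hence the lemma can be applied repeatedly, and the errors add in squares.

**Lemma 2.** *Let Assumption 1 hold. Run SGD from a possibly random point $u_0$ through stages $j=0,\dots,J$, where stage $j$ makes $n_j$ steps of size $\gamma_j\le1/L$. Put $\tau_j=n_j\gamma_j$, and suppose that $\tau_j=2^{-j}\tau_0$ and $\tau_J\le1/L$. Let $V_j$ bound the average over stage $j$ of $\mathbb E\|g(w_t;\xi_t)-\nabla F(w_t)\|^2$. Then the final iterate $u_{J+1}$ satisfies*
$$\mathbb E\|\nabla F(u_{J+1})\|^2\le\frac{2\,\mathbb E[b(u_0)]}{\tau_0^2}+8\sum_{j=0}^J\frac{V_j}{n_j}.$$

*Proof.* Let $u_j$ be the iterate at the start of stage $j$. Let $y_j$ be the result of $n_j$ *exact* gradient steps of size $\gamma_j$ from $u_j$. The points $y_j$ appear only in the analysis.

The map $w\mapsto w-\gamma_j\nabla F(w)$ is nonexpansive and the noise is conditionally centered. So each step increases the expected squared distance between the two runs by at most $\gamma_j^2$ times the noise variance. This gives
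$$\mathbb E\|u_{j+1}-y_j\|^2\le n_j\gamma_j^2V_j=\tau_j^2V_j/n_j.\tag{1}$$

Apply Lemma 1 to stage $0$, with $y$ the minimizer nearest to $u_0$. This gives $\mathbb E\|\nabla F(y_0)\|^2\le\mathbb E[b(u_0)]/\tau_0^2$. Apply it to stage $j+1$ with $y=y_j$. By (1),
$$\mathbb E\|\nabla F(y_{j+1})\|^2\le\mathbb E\|\nabla F(y_j)\|^2+4V_j/n_j.$$
Finally, $\|\nabla F(u_{J+1})\|^2\le2\|\nabla F(y_J)\|^2+2L^2\|u_{J+1}-y_J\|^2$. The last term has expectation at most $2V_J/n_J$, by (1) and $L\tau_J\le1$. ∎

**Theorem 1.** *Let Assumptions 1 and 2′ hold. Take an integer $m\ge2$, and put $J=\lceil\log_2m\rceil$ and $T=(J+1)m$. SGD with*
$$\eta_t=\frac{2^{-\lfloor t/m\rfloor}}{12L}$$
*satisfies*
$$\mathbb E\|\nabla F(w_T)\|^2\le C\left(\frac{N\log^2T}{T}+\frac{L^2R^2\log^3T}{T^2}\right).$$

Under Assumption 2 this is immediate from Lemma 2. Supplemental material A treats the growing variance.

These step sizes depend on the horizon. Some such dependence is necessary: no fixed diminishing sequence, and in particular no polynomial one, has a comparable worst-case guarantee.

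**Proposition 1.** *Fix $L,R,N>0$ and an infinite sequence $1/L\ge\eta_0\ge\eta_1\ge\dots>0$. The supremum of $\mathbb E\|\nabla F(w_T)\|^2$ over problems satisfying Assumptions 1 and 2 is not $o(T^{-2/3})$.*

This is also proved in supplemental material A.

## 3. Curvature

We use the following form of the error bound of van Dijk et al. (2019).

**Definition 1 ($\omega$-convex).** Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and strictly increasing. The objective $F$ is *$\omega$-convex* if $b(w)\le\omega(a(w))$ for all $w\in\mathbb R^d$. We also allow $\omega\equiv\infty$, which represents plain convexity.

**Definition 2 (condition number at accuracy $\epsilon$).** Put
$$r_\omega(\epsilon)=\sup\{x\ge0:\ x^2\le\omega(\epsilon x)\},\qquad r=\min\{R,r_\omega(\epsilon)\},\qquad\kappa=\frac{Lr}\epsilon.$$

The ratio $\omega(\epsilon x)/x$ is positive and nonincreasing. So for finite $\omega$, the set in this definition is the interval $[0,r_\omega(\epsilon)]$, its right end is positive, and equality holds there.

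Curvature $h\in(0,1]$ means that $\omega(x)=\nu x^h$ near zero for some $\nu>0$, with $\omega$ continued along a tangent line. Plain convexity counts as $h=0$. For small $\epsilon$ we get the following values.

| Objective | $\omega(x)$ near $0$ | $\kappa$ |
|---|---|---|
| plain convex | $\infty$ | $LR/\epsilon$ |
| curvature $h$ | $\nu x^h$ | $L\nu^{1/(2-h)}\epsilon^{-2(1-h)/(2-h)}$ |
| $\mu$-strongly convex | $2x/\mu$ | $2L/\mu$ |

**Corollary 1.** *In Theorem 1, suppose that $F$ is $\omega$-convex, and call the right-hand side $\epsilon_T^2$. Then*
$$\mathbb E[b(w_T)]\le r_\omega(\epsilon_T)^2,\qquad\mathbb E[a(w_T)]\le\epsilon_T\,r_\omega(\epsilon_T).$$
*For curvature $h\in(0,1]$, these bounds are $O\big((\log^2T/T)^{h/(2-h)}\big)$ and $O\big((\log^2T/T)^{1/(2-h)}\big)$.*

*Proof.* Let $x^2=\mathbb E[b(w_T)]$, which is finite. Convexity gives $a\le\|\nabla F\|\sqrt b$, so $\mathbb E[a(w_T)]\le\epsilon_Tx$. Jensen's inequality gives $x^2\le\omega(\mathbb E[a(w_T)])\le\omega(\epsilon_Tx)$. ∎

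Thus the exponents of van Dijk et al. hold for the last iterate, in their setting, with step sizes that do not depend on the curvature.

## 4. Optimal Expected Convergence Rate

We now determine the logarithmic factor. The next theorem is proved in supplemental material B.

**Theorem 2 (upper bound).** *Suppose that $\kappa\ge2$. There is a nonincreasing sequence of step sizes, depending only on $L,R,N,\epsilon$ and $r$, of length*
$$T\le C\left(\kappa\Big(1+\log\frac Rr\Big)+\frac N{\epsilon^2}\log^2\kappa\right),$$
*with the following property. For every $\omega$-convex problem satisfying Assumptions 1 and 2, SGD achieves $\mathbb E\|\nabla F(w_T)\|^2\le\epsilon^2$.*

In the lower bound, an algorithm may be randomized, may choose arbitrary query points adaptively, and may return any point. It knows $L,R,N,\omega$ and $\epsilon$.

**Theorem 3 (lower bound).** *There are absolute constants $c,\kappa_0>0$ such that the following holds. Suppose that $\kappa\ge\kappa_0$ and that $\omega(x)\ge16x/L$ for all $x$. Let $T$ be an integer with*
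$$1\le T\le c\,\frac N{\epsilon^2}\log^2\kappa.$$
*Then, in a dimension polynomial in $T$ and $\kappa$, every algorithm making at most $T$ oracle calls fails on some $\omega$-convex problem satisfying Assumptions 1 and 2: its output $\hat w$ has*
$$\Pr\big(\|\nabla F(\hat w)\|\ge3\epsilon\big)\ge\tfrac12.$$

The condition on $\omega$ is mild. Smoothness gives $a\le Lb/2$, so $\omega(x)\ge2x/L$ is already necessary for the class to contain a nonconstant function.

Let $T^*(\epsilon)$ be the least number of calls with which some algorithm guarantees $\mathbb E\|\nabla F(\hat w)\|^2\le\epsilon^2$ on all these problems, in all dimensions.

**Corollary 2.** *If $\kappa\ge\kappa_0$, $\omega(x)\ge16x/L$ for all $x$, and $\epsilon\le N/(LR)$, then*
$$c\,\frac N{\epsilon^2}\log^2\kappa\ \le\ T^*(\epsilon)\ \le\ C\,\frac N{\epsilon^2}\log^2\kappa,$$
*and the last iterate of SGD attains the upper bound.*

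*Proof.* We have $\kappa(1+\log(R/r))\le LR/\epsilon\le N/\epsilon^2$. Apply Theorems 2 and 3. ∎

The same bounds hold for the target $\mathbb E\|\nabla F(\hat w)\|\le\epsilon$. For such a class with curvature $h<1$, they give
$$T^*(\epsilon)=\Theta\big((1-h)^2N\epsilon^{-2}\log^2(1/\epsilon)\big)\qquad\text{as }\epsilon\to0.$$

When the noise is small, acceleration improves the first term of Theorem 2. The proof is in supplemental material B.

**Theorem 4.** *Let Assumptions 1 and 2 hold, with $LR/\epsilon\ge2$. An inexact proximal point method achieves $\mathbb E\|\nabla F(\hat w)\|^2\le\epsilon^2$ with at most*
$$C\left(\sqrt{\frac{LR}\epsilon}+\frac N{\epsilon^2}\log^2\frac{LR}\epsilon\right)$$
*oracle calls.*

The first term is the classical noise-free complexity (Nemirovsky, 1992). Theorem 4 removes one logarithm from each term of the upper bound of Foster et al. (2019).

## 5. Hard Objective Functions

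The construction has $K\approx\log\kappa$ levels, each hiding a secret direction. An unsolved level contributes $\beta\approx\epsilon/\sqrt K$ to the gradient, and these contributions are nearly orthogonal. So most levels must be solved. Solving a level replaces all secrets below it by new ones.

If all the noise guards one secret, finding that secret costs about $N/\beta^2\approx KN/\epsilon^2$ calls. Over $K$ levels this would give the desired bound. However, the noise cannot guard all levels at once, an algorithm may skip levels, and the oracle does not remember earlier queries. We therefore compute a score from the query point itself and guard only the secrets that would raise it.

### 5.1 The objective

Fix integers $K,d_0\ge1$, numbers $\lambda,\beta>0$, and a small absolute constant $q$. A *node* is a binary string $v$ of length $|v|<K$, and a *leaf* is a binary string of length $K$.

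The variable $w=(w_v)_v$ has one block in $\mathbb R^{d_0}$ for each node. We use the rescaled blocks
$$z_v=\sqrt\lambda\,q^{-|v|}w_v.$$
Each node has a secret $\theta_v$, which is one of the $d_0$ coordinate vectors.

Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. For $y\in\mathbb R^{d_0}$ set
$$\psi_v(y)=-\langle\theta_v,y\rangle\,\chi(\|y\|^2/\Lambda^2),\qquad\varphi_v(y)=\tfrac\pi2\,\chi(16\|y-\theta_v\|^2).$$
The Hessian of $\psi_v$ has norm $O(1/\Lambda)$, uniformly in $d_0$. Fix an absolute constant $\Lambda\ge2$ for which this norm is at most $1/4$. The angle $\varphi_v(y)$ equals $\pi/2$ when $\|y-\theta_v\|\le1/4$, and it equals $0$ when $\|y-\theta_v\|\ge1/2$.

Define amplitudes $s_v$ and terms $P_v$, as functions of $w$, from the root downward. Start with $s_\emptyset=\beta/\sqrt\lambda$. If $s_v>0$, put $y_v=z_v/s_v$ and
$$s_{v0}=q\,s_v\cos\varphi_v(y_v),\qquad s_{v1}=q\,s_v\sin\varphi_v(y_v),\qquad P_v=s_v^2\,\psi_v(y_v).\tag{2}$$
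If $s_v=0$, all three are zero. Let
$$H(w)=\tfrac12\|z\|^2+\sum_vP_v(w).$$

A node or leaf is *active* at $w$ if its amplitude is positive. The numbers $\alpha_v=s_v/(q^{|v|}s_\emptyset)$ satisfy $\alpha_\emptyset=1$ and $\alpha_v^2=\alpha_{v0}^2+\alpha_{v1}^2$. So their squares define a probability distribution on the active leaves. A digit $1$ in a leaf stands for a solved level.

**Lemma 3.** *There are absolute constants $q\in(0,1/2]$ and $C_1$ such that the following hold for all secrets, with gradients taken in $w$.*

*(i) $H$ is $(\lambda/2)$-strongly convex and $\lambda q^{-2K}$-smooth. Its minimizer has norm at most $4\beta/\lambda$.*

*(ii) For all real numbers $c_v$, $\ \|\sum_vc_v\nabla P_v\|^2\le C_1\beta^2\sum_vc_v^2\alpha_v^2$.*

*(iii) If every leaf active at $w$ has at least $K/4$ zeros, then $\|\nabla H(w)\|\ge\beta\sqrt K/32$.*

### 5.2 The score

For a binary string $\sigma$, let $S_\ell(\sigma)$ count the ones among its first $\ell$ digits. Let $\sigma_{<j}$ be its prefix of length $j-1$. Define
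$$M_k(\sigma)=\max_{0\le\ell\le|\sigma|}\big(S_\ell(\sigma)-2^{-k}\ell\big),\qquad\Psi(\sigma)=\sum_{k\ge1}8^{-k}M_k(\sigma).$$
The empty string has score $0$. Appending a zero leaves $\Psi$ unchanged, and appending a one increases it by an amount in $[0,1/7]$. A leaf with fewer than $K/4$ zeros has $M_1>K/4$, and hence
$$\Psi>K/32.\tag{3}$$

The key property is that going back to solve a single level can raise the score substantially at only a few levels.

**Lemma 4.** *For every leaf $\sigma$,*
$$\sum_{j=1}^K\sqrt{\big(\Psi(\sigma_{<j}1)-\Psi(\sigma)\big)_+}\le60.$$

### 5.3 The oracle

Let $p=K/(256T)$, and let $\Psi_*(w)$ be the largest score of a leaf active at $w$. For each active node put
$$\Delta_v=\big(\Psi(v1)-\Psi_*(w)\big)_+\in[0,1],\qquad p_v=\min\{1,\ p/\sqrt{\Delta_v}\},$$
with $p_v=1$ when $\Delta_v=0$. For $\xi$ uniform on $[0,1]$, the oracle returns
$$g_H(w;\xi)=\nabla_w\big(\tfrac12\|z\|^2\big)+\sum_{v\text{ active}}\frac{\mathbf 1\{\xi\le p_v\}}{p_v}\,\nabla P_v(w).\tag{4}$$

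This is an unbiased estimate of $\nabla H(w)$. By Lemma 3(ii), its variance is at most
$$C_1\beta^2\sum_{v\text{ active}}\alpha_v^2\Big(\frac1{p_v}-1\Big)\le\frac{C_1\beta^2}p\sum_{\sigma\text{ active leaf}}\alpha_\sigma^2\sum_{j=1}^K\sqrt{\Delta_{\sigma_{<j}}}\le\frac{60\,C_1\beta^2}p.\tag{5}$$
The last step uses $\Psi_*(w)\ge\Psi(\sigma)$ and Lemma 4.

**Lemma 5.** *Let $d_0=4(T+1)2^K$, and draw the secrets independently and uniformly. Consider any algorithm making at most $T$ calls to (4). With probability at least $1/2$, every leaf active at its output has at least $K/4$ zeros.*

Supplemental material C proves Lemmas 3–5 and derives Theorem 3 from them.

## 6. Conclusion

For smooth convex objectives with bounded gradient variance, the noise term in the dimension-free cost of a small gradient has exactly two logarithms. Curvature enters only through their argument. Once the noise dominates, SGD with suitable diminishing step sizes is optimal up to a constant factor.

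Two restrictions of the lower bound remain. It uses a dimension that grows with $T$ and $\kappa$. Also, its noise depends on the query point and is not given as the gradient of convex $L$-smooth component functions. We do not determine the logarithmic factor in fixed dimension, for additive noise, or for such components.

---

# Supplementary Material

We use the standard inequality for convex $L$-smooth functions,
$$F(x)\ge F(y)+\langle\nabla F(y),x-y\rangle+\frac1{2L}\|\nabla F(x)-\nabla F(y)\|^2.\tag{6}$$
It implies that a gradient step of size at most $1/L$ is nonexpansive. It also implies $\|\nabla F(w)\|^2\le2L\,a(w)$ and $\|\nabla F(w)\|^2\le L\langle\nabla F(w),w-w_*\rangle$.

## A. Recurrence for the Gradient

### A.1 Proof of Lemma 1

Write $g_k=\nabla F(x_k)$. Nonexpansiveness shows that $\|g_k\|=\|x_{k+1}-x_k\|/\gamma$ is nonincreasing. By (6) and $1/L\ge\gamma$,
$$F(x_k)-F(x_{k+1})\ge\gamma\langle g_{k+1},g_k\rangle+\tfrac\gamma2\|g_k-g_{k+1}\|^2=\tfrac\gamma2\big(\|g_k\|^2+\|g_{k+1}\|^2\big).$$
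Summing from $k$ to $n-1$ gives
$$F(x_k)-F(x_n)\ge\tfrac\gamma2\|g_k\|^2+\tfrac\gamma2\big(2(n-k)-1\big)\|g_n\|^2.$$
Together with convexity, this yields
$$\begin{aligned}\|x_{k+1}-y\|^2&\le\|x_k-y\|^2-2\gamma\big(F(x_k)-F(y)\big)+\gamma^2\|g_k\|^2\\&\le\|x_k-y\|^2+2\gamma\big(F(y)-F(x_n)\big)-\gamma^2\big(2(n-k)-1\big)\|g_n\|^2.\end{aligned}$$
Sum over $k=0,\dots,n-1$ to obtain
$$\|x_n-y\|^2+\tau^2\|g_n\|^2\le\|x_0-y\|^2+2\tau\big(F(y)-F(x_n)\big).$$
The last term is at most $2\tau\langle\nabla F(y),y-x_n\rangle\le\tau^2\|\nabla F(y)\|^2+\|x_n-y\|^2$. ∎

### A.2 Proof of Theorem 1

Put $\gamma_j=2^{-j}/(12L)$ and $a_t=\mathbb E[a(w_t)]$. Let $A_j$ be the average of $a_t$ over stage $j$, and let $V_j=N+6LA_j$. Assumption 2′ gives
$$\mathbb E\|g(w_t;\xi_t)\|^2\le N+6La_t.$$
So $V_j$ is admissible in Lemma 2, and it remains to bound it.

In stage $0$, expanding the squared distance to the nearest minimizer gives
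$$\mathbb E[b(w_{t+1})]\le\mathbb E[b(w_t)]-2\gamma_0a_t+\gamma_0^2(N+6La_t)\le\mathbb E[b(w_t)]-\gamma_0a_t+\gamma_0^2N.$$
Hence $A_0\le R^2/(\gamma_0m)+\gamma_0N$, and $V_0\le\frac32N+72L^2R^2/m$.

For later stages we compare with an earlier iterate, as in Shamir & Zhang (2013). For $s\le t$,
$$\mathbb E\|w_{t+1}-w_s\|^2\le\mathbb E\|w_t-w_s\|^2-2\eta_t(a_t-a_s)+\eta_t^2(N+6La_t).$$
Let $s$ minimize $a_s$ within stage $j$, and sum from $t=s$ to the end of stage $j+1$. The differences $a_t-a_s$ within stage $j$ are nonnegative, and $a_s\le A_j$. Therefore
$$A_{j+1}\le A_j+\gamma_j\big(V_j+V_{j+1}/4\big).$$
Equivalently, $V_{j+1}\le V_j+2^{-j-1}(V_j+V_{j+1}/4)$. This implies $V_{j+1}\le(1+2^{-j})V_j$, so $V_j\le e^2V_0$ for all $j$.

Lemma 2 applies with $\tau_0=m/(12L)$ and gives
$$\mathbb E\|\nabla F(w_T)\|^2\le C(J+1)\Big(\frac Nm+\frac{L^2R^2}{m^2}\Big).$$
Substitute $m=T/(J+1)$ and use $J+1\le C\log T$. ∎

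### A.3 Proof of Proposition 1

Suppose that the supremum is $o(T^{-2/3})$. Put $\Gamma_T=\sum_{t<T}\eta_t$, and work in dimension one with $w_0=R$.

First take $F(w)=\mu w^2/2$ with $\mu=\min\{L,1/(2\Gamma_T)\}$ and no noise. Then $w_T\ge R/2$, so $|F'(w_T)|\ge\mu R/2$. This forces $\Gamma_T/T^{1/3}\to\infty$.

Next take $F(w)=Lw^2/2$ with additive noise of variance $N$. Then
$$\mathbb E[w_{t+1}^2]=(1-L\eta_t)^2\,\mathbb E[w_t^2]+\eta_t^2N.$$
Since the steps are nonincreasing, induction gives $\mathbb E[w_t^2]\ge\min\{R^2,\eta_tN/(2L)\}$. This forces $\eta_T=o(T^{-2/3})$ and hence $\Gamma_T=o(T^{1/3})$, a contradiction. ∎

## B. Proofs of the Upper Bounds

### B.1 Proof of Theorem 2

Let $J=\lceil\log_2(4\kappa)\rceil$. Let $m$ be the smallest number in $\{1,2,4,\dots\}$ that is at least $20(J+1)N/\epsilon^2$. For $0\le j\le J$ set
$$\tau_j=2^{J-j}/L,\qquad n_j=\max\{m,2^{J-j}\},\qquad\gamma_j=\tau_j/n_j.$$
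The steps $\gamma_j$ are nonincreasing, and $\gamma_0=2^{-I}/L$ for an integer $I\ge0$. Put $\mu=\epsilon/r$. Then $\mu\le L$ and $\mu\tau_0\ge4$.

We first reach a point $u_0$ with
$$\mathbb E[b(u_0)]\le2r^2+2\gamma_0N/\mu.\tag{7}$$
If $r=R$, take $u_0=w_0$.

Otherwise $\omega(\epsilon r)=r^2$. Monotonicity and concavity then give $\omega(x)\le r^2+x/\mu$ for all $x$, so $a\ge\mu(b-r^2)$. A step of size $\eta\le1/L$ satisfies
$$\mathbb E[b(w_{t+1})]\le\mathbb E[b(w_t)]-\eta\,\mathbb E[a(w_t)]+\eta^2N.$$
Thus $Z_t=(\mathbb E[b(w_t)]-r^2)_+$ obeys $Z_{t+1}\le(1-\eta\mu)Z_t+\eta^2N$. Consequently, $n$ steps of size $\eta$ give
$$Z_{t+n}\le e^{-n\eta\mu}Z_t+\eta N/\mu.$$

Make $2^J\lceil\log(R/r)\rceil$ steps of size $1/L$. Afterwards $Z\le r^2+N/(L\mu)$. Then, for $i=1,\dots,I$, make $2^{J+i}$ steps of size $2^{-i}/L$. Each of these blocks has $n\eta\mu\ge4$. By induction, $Z\le r^2+2\eta N/\mu$ after the block with step $\eta$. This proves (7).

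Now run the stages $(n_j,\gamma_j)$ from $u_0$. The entire sequence of steps is nonincreasing. By Lemma 2, (7) and $\tau_0\ge4r/\epsilon$,
$$\mathbb E\|\nabla F(w_T)\|^2\le\frac{4r^2}{\tau_0^2}+\frac{4N}{n_0\mu\tau_0}+\frac{8(J+1)N}m\le\frac{\epsilon^2}4+\frac{9(J+1)N}m\le\epsilon^2.$$
The number of steps is at most $2^J\lceil\log(R/r)\rceil+2n_0+\sum_jn_j$, which has the stated order. ∎

### B.2 Proof of Theorem 4

We use the following guarantee for the AC-SA method (Ghadimi & Lan, 2012). Consider an $L'$-smooth, $\mu$-strongly convex function with minimizer $x_*$, and unbiased gradients of variance at most $N$. After $t$ calls from $x_0$, the expected objective error is at most
$$C\left(\frac{L'\|x_0-x_*\|^2}{t^2}+\frac N{\mu t}\right).$$
The method needs only $L'$ and $\mu$.

We also need a proximal form of Lemma 1. Let $x$ minimize $F+\|\cdot-u\|^2/(2\tau)$, and let $y$ be arbitrary. Put $e=(u-y)/\tau$ and $D=\nabla F(x)-\nabla F(y)$. Since $x-y=\tau(e-\nabla F(x))$, monotonicity of $\nabla F$ gives $\langle D,\nabla F(x)\rangle\le\langle D,e\rangle$. Therefore
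$$\|\nabla F(x)\|^2-\|\nabla F(y)\|^2=2\langle D,\nabla F(x)\rangle-\|D\|^2\le\|e\|^2.\tag{8}$$

Set $\tau_j=2^{J-j}/L$ and $u_0=w_0$. For $j=0,\dots,J$, let $x_j$ minimize $F+\|\cdot-u_j\|^2/(2\tau_j)$. Obtain $u_{j+1}$ by running AC-SA on this function from $u_j$, with
$$t_j=m+\lceil(j+1)2^{(J-j)/2}\rceil$$
calls. Put $G_j=\mathbb E\|\nabla F(x_j)\|^2$.

We have $\|u_j-x_j\|=\tau_j\|\nabla F(x_j)\|$. The AC-SA bound and strong convexity thus give
$$\frac{\mathbb E\|u_{j+1}-x_j\|^2}{\tau_j^2}\le C\Big(\frac{G_j}{(j+1)^2}+\frac Nm\Big).\tag{9}$$
By (8), $G_0\le R^2/\tau_0^2$ and $G_{j+1}\le\big(1+C/(j+1)^2\big)G_j+CN/m$. The product of these factors is bounded. Using smoothness and (9) once more at $j=J$, we obtain
$$\mathbb E\|\nabla F(u_{J+1})\|^2\le C\Big(\frac{R^2}{\tau_0^2}+\frac{(J+1)N}m\Big).$$
Take $J=\lceil\log_2(C'LR/\epsilon)\rceil$ and $m=\lceil C'(J+1)N/\epsilon^2\rceil$, with $C'$ a large absolute constant. The right-hand side is then at most $\epsilon^2$, and $\sum_jt_j\le C\big(2^{J/2}+(J+1)m\big)$. ∎

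## C. Proof of the Lower Bound

### C.1 Proof of Lemma 3

The constants $C$ below depend on $\chi$ and $\Lambda$, but not on $q$, $K$ or $d_0$. We choose $q$ last.

**Regularity.** The functions $\psi_v$ and $\varphi_v$ are smooth and vanish outside a ball of absolute radius. This gives the following bounds for $s>0$.

- The maps $(s,z)\mapsto s\cos\varphi_v(z/s)$ and $(s,z)\mapsto s\sin\varphi_v(z/s)$ have first derivatives bounded by $C$ and second derivatives bounded by $C/s$.
- The map $(s,z)\mapsto s^2\psi_v(z/s)$ is bounded by $Cs^2$. Its first derivatives are bounded by $Cs$ and its second derivatives by $C$. Its Hessian in $z$ has norm at most $1/4$.

In particular, each $s_v$ is a Lipschitz function of $z$. On the open set $\{s_v>0\}$, all ancestors of $v$ are active, so $s_v$ and $P_v$ are smooth there.

Let dots denote derivatives along a direction $\zeta=(\zeta_v)$ in the variable $z$. For an active child $v'$ of $v$, (2) gives $s_{v'}\le qs_v$ and
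$$|\dot s_{v'}|\le Cq\big(|\dot s_v|+\|\zeta_v\|\big),\qquad|\ddot s_{v'}|\le Cq\Big(|\ddot s_v|+\frac{\dot s_v^2+\|\zeta_v\|^2}{s_v}\Big).\tag{10}$$
Hence $X_v=\dot s_v^2+s_v|\ddot s_v|$ satisfies $X_\emptyset=0$ and $X_{v'}\le Cq^2(X_v+\|\zeta_v\|^2)$. Each node has at most two children, so for small $q$,
$$\sum_{v\text{ active}}X_v\le Cq^2\|\zeta\|^2.$$
For an active node, the chain rule gives
$$|\ddot P_v|\le\tfrac14\|\zeta_v\|^2+C\big(|\dot s_v|\,\|\zeta_v\|+X_v\big).$$
By Cauchy–Schwarz, for small $q$,
$$\sum_{v\text{ active}}|\ddot P_v|\le\big(\tfrac14+Cq\big)\|\zeta\|^2\le\tfrac12\|\zeta\|^2.\tag{11}$$

Now consider points where $s_v=0$. Since $|P_v|\le Cs_v^2$ and $s_v$ is Lipschitz, $P_v$ has gradient zero there. Elsewhere $\|\nabla_zP_v\|\le Cs_v$, so $\nabla_zP_v$ is continuous. It has a bounded derivative on $\{s_v>0\}$ and vanishes outside this set, so it is Lipschitz.

Along any line, the derivative of the Lipschitz function $\dot P_v$ vanishes almost everywhere on its zero set. So inactive nodes contribute nothing, and (11) bounds the second derivative of $\sum_vP_v$ almost everywhere on every line.

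**Part (i).** It follows that $H$ is $\frac12$-strongly convex and $\frac32$-smooth in $z$. Changing to the variable $w$ gives the stated constants.

Near $z=0$ the active nodes are the all-zero strings, and their amplitudes are the constants $q^js_\emptyset$. Hence $\|\nabla_zH(0)\|\le2s_\emptyset$. Strong convexity gives $\|z_*\|\le4s_\emptyset$, and so $\|w_*\|\le4\beta/\lambda$.

**Part (ii).** Take a unit direction $u$ in the variable $w$, so that $\zeta_v=\sqrt\lambda\,q^{-|v|}u_v$. For active $v$ put $Y_v=q^{|v|}|\dot s_v|/\sqrt\lambda$. Then $Y_\emptyset=0$, and (10) gives $Y_{v'}\le Cq^2(Y_v+\|u_v\|)$. Squaring and summing gives $\sum_vY_v^2\le Cq^4$.

Since $s_v=\beta\alpha_vq^{|v|}/\sqrt\lambda$, the chain rule gives
$$\big|\dot P_v-\beta\alpha_v\langle\nabla\psi_v(y_v),u_v\rangle\big|\le Cs_v|\dot s_v|=C\beta\alpha_vY_v.$$
Multiply by $c_v$, sum, and take the supremum over $u$. This yields
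$$\Big\|\sum_vc_v\nabla P_v-\beta\big(c_v\alpha_v\nabla\psi_v(y_v)\big)_v\Big\|\le Cq^2\beta\Big(\sum_vc_v^2\alpha_v^2\Big)^{1/2},\tag{12}$$
where the inactive blocks of the second vector are zero. As $\|\nabla\psi_v\|\le C$, part (ii) follows.

**Part (iii).** In an active block, the gradient of $\frac12\|z\|^2$ with respect to $w$ is $\beta\alpha_vy_v$. Also $\sum_v\alpha_v^2=K$. Taking all $c_v=1$ in (12), we get
$$\|\nabla H\|\ge\beta\Big(\sum_{v\text{ active}}\alpha_v^2\,\|y_v+\nabla\psi_v(y_v)\|^2\Big)^{1/2}-Cq^2\beta\sqrt K.$$
The map $y\mapsto y+\nabla\psi_v(y)$ vanishes at $\theta_v$, and $\|\nabla^2\psi_v\|\le1/4$. So its norm is at least $\frac34\|y-\theta_v\|$. If $\alpha_{v0}>0$, then $\|y_v-\theta_v\|>1/4$. Each term of the sum is therefore at least $\alpha_{v0}^2/64$.

Moreover,
$$\sum_v\alpha_{v0}^2=\sum_{\sigma\text{ leaf}}\alpha_\sigma^2\cdot(\text{number of zeros in }\sigma)\ge K/4.$$
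Thus $\|\nabla H\|\ge\beta\sqrt K\,(1/16-Cq^2)\ge\beta\sqrt K/32$ for small $q$. ∎

### C.2 Proof of Lemma 4

Write $\sigma^j=\sigma_{<j}1$ and $\delta_j=\Psi(\sigma^j)-\Psi(\sigma)$. For all $i$ and $j$,
$$M_i(\sigma^j)\le M_i(\sigma)+1.\tag{13}$$
If $\delta_j>0$, define the *type* of $j$ as the least $k$ with $M_k(\sigma^j)>M_k(\sigma)$. By (13), an index of type $k$ has $\delta_j\le\frac87\,8^{-k}$.

Suppose that $j<j'$ both have type $k$. Every proper prefix of $\sigma^{j'}$ is a prefix of $\sigma$. So the maximum defining $M_k(\sigma^{j'})$ is attained at $\ell=j'$, and
$$S_{j'-1}(\sigma)+1-2^{-k}j'>M_k(\sigma).$$
Using $\ell=j'$ in the definition of $M_{k+1}(\sigma)$, we deduce
$$M_{k+1}(\sigma)>M_k(\sigma)-1+2^{-k-1}j'.$$
On the other hand, $\sigma^j$ has length $j$, so
$$M_{k+1}(\sigma^j)\le M_k(\sigma^j)+2^{-k-1}j\le M_k(\sigma)+1+2^{-k-1}j.$$

In $\delta_j$, the terms with $i<k$ are nonpositive. Bound the term $i=k+1$ by the last two displays, and all remaining terms by (13). This gives
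$$0<8^k\delta_j\le1+\frac{2-2^{-k-1}(j'-j)}8+\frac1{56}.$$
Hence $j'-j<22\cdot2^k$, and there are at most $22\cdot2^k$ indices of type $k$. Consequently,
$$\sum_j\sqrt{(\delta_j)_+}\le22\sqrt{8/7}\,\sum_{k\ge1}2^{-k/2}<60.\qquad∎$$

### C.3 Proof of Lemma 5

Condition on the internal randomness of the algorithm. We couple the real interaction with a simulated one that uses the same secrets and the same variables $\xi_t$.

**The simulation.** The simulator keeps a set $\mathcal D$ of disclosed nodes, initially empty. It handles a query $w$ as follows.

1. It evaluates (2) with $\varphi_v$ replaced by the zero function for every $v\notin\mathcal D$.
2. From these modified amplitudes it computes the active strings, $\Psi_*$, $\Delta_v$ and $p_v$.
3. It answers by (4), using the modified functions $P_v$.
4. It adds to $\mathcal D$ every active node with $\xi\le p_v$.

At the final output it performs steps 1 and 2 only.

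Which nodes are disclosed depends only on the query, on $\xi$, and on secrets disclosed earlier. The answer depends in addition only on the newly disclosed secrets. By induction, given the past variables $\xi_t$ and all disclosed secrets, the remaining secrets are independent and uniform.

**The two interactions usually agree.** Say that a *collision* occurs at a query or at the output if some node $v\notin\mathcal D$ is active in the simulation and has $\|y_v-\theta_v\|<1/2$.

The open balls of radius $1/2$ around the coordinate vectors are disjoint. So the conditional probability of a collision is at most $1/d_0$ for each node and each point. The probability of any collision is at most $(T+1)2^K/d_0=1/4$.

Without a collision, both $\varphi_v$ and $\nabla\varphi_v$ vanish at $y_v$ for every active undisclosed node. By induction down the tree, the real and modified amplitudes agree at the query, and so do their gradients at active nodes. The answers are then identical. Thus, with probability at least $3/4$, both interactions have the same output and the same active leaves there.

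**The score grows slowly in the simulation.** Call a string $\sigma$ *open* if $\sigma_{<j}\in\mathcal D$ whenever $\sigma_j=1$. Strings active in the simulation are open. In particular, every node was already open before the query that disclosed it.

Let $Z_t$ be the largest score of an open leaf after $t$ queries. Then $Z_0=0$, and $\Psi_*\le Z_t$ at the next query.

Suppose that a leaf $\sigma$ becomes open at query $t+1$. Then $\sigma$ begins with $v1$ for some newly disclosed node $v$. It has no later digit $1$. Indeed, such a digit would require a disclosed node extending $v1$. That node was open before query $t+1$, so $v$ would have been disclosed earlier.

Thus $\sigma=v10\cdots0$, and
$$\Psi(\sigma)=\Psi(v1)\le\Psi_*+\Delta_v\le Z_t+\Delta_v.$$
If $Z_{t+1}-Z_t>x>0$, some active node therefore has $\Delta_v>x$ and $\xi\le p_v$. This forces $\xi\le p/\sqrt x$. Since $\Delta_v\le1$,
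$$\mathbb E[Z_{t+1}-Z_t]\le\int_0^1\frac p{\sqrt x}\,dx=2p.$$

So $\mathbb E[Z_T]\le2pT=K/128$, and Markov's inequality gives $\Pr(Z_T>K/32)\le1/4$. With probability at least $1/2$, there is no collision and $Z_T\le K/32$. By (3), every leaf active at the output then has at least $K/4$ zeros. ∎

### C.4 Proof of Theorem 3

Translate so that $w_0=0$. Put $\lambda=3072\,\epsilon/r$, and let $K$ be the largest integer with $\lambda q^{-2K}\le L/2$. This condition reads $q^{-2K}\le\kappa/6144$. For a sufficiently large $\kappa_0$, we have $K\ge1$ and $c\log\kappa\le K\le C\log\kappa$.

Put $\beta=96\,\epsilon/\sqrt K$, take $d_0$ as in Lemma 5, and define
$$F=H+W,\qquad W(w)=\frac L4\big(\|w\|-r/4\big)_+^2,\qquad g=g_H+\nabla W.$$
The dimension $(2^K-1)d_0$ is polynomial in $T$ and $\kappa$.

**Assumption 1.** The function $W$ is convex and $(L/2)$-smooth, so $F$ is convex and $L$-smooth. By Lemma 3(i), the minimizer $w_*$ of $H$ satisfies $\|w_*\|\le4\beta/\lambda\le r/8\le R$. It also minimizes $W$, and hence $F$.

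**Assumption 2.** By (5), the variance is at most $C\epsilon^2T/K^2$. This is at most $N$ if the constant $c$ in the theorem is small enough.

**$\omega$-convexity.** Suppose first that $b(w)\le r^2$. Strong convexity gives $a(w)\ge\lambda b(w)/4\ge(\epsilon/r)\,b(w)$. By concavity and $\omega(\epsilon r)\ge r^2$,
$$\omega(a(w))\ge\frac{b(w)}{r^2}\,\omega(\epsilon r)\ge b(w).$$
Suppose next that $b(w)>r^2$. Then $\|w\|-r/4\ge\frac58\sqrt{b(w)}$, so $a(w)\ge W(w)\ge Lb(w)/16$. The condition $\omega(x)\ge16x/L$ gives $\omega(a(w))\ge b(w)$.

**The output.** Since $\nabla W$ does not depend on the secrets, calls to $g$ and to $g_H$ are equivalent. Lemmas 5 and 3(iii) show that, with probability at least $1/2$,
$$\|\nabla H(\hat w)\|\ge\beta\sqrt K/32=3\epsilon.$$
If $\|\hat w\|\le r/4$, then $\nabla F(\hat w)=\nabla H(\hat w)$. Otherwise, strong convexity gives
$$\|\nabla F(\hat w)\|\ge\frac\lambda2\|\hat w-w_*\|\ge\frac{\lambda r}{16}>3\epsilon.$$
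So $\|\nabla F(\hat w)\|\ge3\epsilon$ with probability at least $1/2$, on average over the secrets. Some fixed choice of secrets therefore has the same property. ∎

## D. Related Works

Allen-Zhu (2018) and Foster et al. (2019) are the closest works. Their upper bounds also pass through logarithmically many scales. They add the errors of these scales by the triangle inequality, which produces the cube of the logarithm. Lemma 1 and (8) add squared errors instead.

The lower bound of Foster et al. is a reduction from noisy binary search and yields one logarithm. Hiding a gradient component behind a rare event, as in (4), is an idea we take from Arjevani et al. (2023), who apply it along a single chain for nonconvex objectives. The tree (2) and the score $\Psi$ are what allow it to produce a second logarithm for convex objectives.

Ge et al. (2019) showed that geometrically decaying step sizes outperform polynomial ones for the last iterate in least squares. The schedule in Theorem 1 is of their type. Drori & Shamir (2020) proved $\epsilon^{-4}$ lower bounds for SGD under a bound on the initial objective gap. Their results on convex quadratics restrict the step sizes, so they do not conflict with ours.

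For the objective error under growth conditions, Ramdas & Singh (2013) determined the minimax exponents. Juditsky & Nesterov (2014) gave restarted methods that adapt to uniform convexity. Corollary 1 does not improve these exponents. It shows that they follow from a single gradient bound for plain SGD.

Grimmer & Shen (2026) and Condat & Richtárik (2026) derive exact last-iterate bounds and optimal step sizes for the objective error. Areces et al. (2026) study stationarity for nonsmooth objectives with full access to the sampled functions. Neither line of work addresses the oracle complexity of the gradient norm for smooth objectives.
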